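# Exact removal of outliers in ordinal response model with unknown link function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the effect of outliers can be removed in the ordinal response model with $M$ categories and $p$ covariates. Methods based on robust divergences need the correct link function, and they ignore only remote outliers. Other outliers leave a bias proportional to the contamination ratio $\rho$.

We construct an estimator that uses neither the link function nor $\rho$. For every contaminating distribution $Q$ and every fixed $\rho<1$, it estimates the line spanned by the coefficient vector with error of order $\sqrt{p/n}+\rho\,\sigma_{\lfloor M/2\rfloor}(Q)$, where $\sigma_j(Q)$ is the $j$-th singular value of the conditional response probabilities under $Q$. In particular, suppose that the outliers come from $k$ unknown sources, within each of which the response is unrelated to the covariates. If $M\ge 2k+2$, they cause no asymptotic bias, wherever they lie and even if they form the majority. We prove that the rate is minimax and that the threshold is exact: for $M\le 2k+1$ every estimator has a worst-case bias of order $\rho$. For the probit, logit, log-log and complementary log-log links we also recover the scale of the coefficients, up to a finite ambiguity that disappears for small $\rho$. The cutpoints cannot be protected in this way for any $M$.

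**Keywords**: contamination; identifiability; link function; minimax rate; minimum distance; ordered category; robust inference

**Mathematics Subject Classification**: Primary 62F35; Secondary 62J12, 62C20

## 1 Introduction

Disease stages, ratings and questionnaire answers are recorded on ordered scales, most often with four to eleven categories. The standard regression model for such data is the ordinal response model, or cumulative link model (McCullagh, 1980). Its maximum likelihood estimator is sensitive both to outliers and to the choice of the link function.

Croux et al. (2013) and Iannario et al. (2017) bounded the influence function by weighting, and Scalera et al. (2021) did so by choosing a heavy-tailed link. Pyne et al. (2022) used the density-power divergence, and Welz (2024) used disparities between cell frequencies. Momozaki and Nakagawa (2022) argued that the influence of an outlier should disappear, rather than merely be bounded. They studied the redescendence of the density-power and $\gamma$-divergence estimators, and they left open the construction of a method robust to both outliers and misspecification of the link.

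Redescendence concerns outliers whose linear predictor tends to infinity. Similarly, the small bias of the $\gamma$-divergence under heavy contamination (Fujisawa and Eguchi, 2008) requires the outliers to lie in the tail of the model. Many outliers in ordinal data are not of this kind. A careless respondent or a mismatched record has ordinary covariates and an ordinary response, and only their combination is wrong. Against completely arbitrary contamination, a bias of the order of the contamination ratio $\rho$ is unavoidable (Chen et al., 2018). The question is therefore which part of the contamination causes this bias.

We show that the answer is governed by the number of categories. View the contaminating distribution $Q$ as a matrix with one row for each category and one column for each covariate value. We give one estimator, free of the link and of tuning parameters, whose error for the direction of the coefficients is at most a constant times

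$$
(1-\rho)^{-2}\Big\{\sqrt{p/n}+\rho\,\sigma_{\lfloor M/2\rfloor}(Q)\Big\}
$$

(Theorem 1 in Section 4). Since $\sigma_j(Q)\le1$, this settles the above open problem for the ratios of the coefficients, at the optimal rate $\sqrt{p/n}+\rho$. It also shows that the leading $\lfloor M/2\rfloor-1$ components of the contamination cause no bias at all. A five-point scale removes one unknown source of outliers exactly, a seven-point scale two, and an eleven-point scale four. Theorem 2 recovers the scale of the coefficients under the standard links. Theorems 3 and 4 in Section 5 show that neither the number of sources nor the rate can be improved.

Two further lines of work are close to ours. The first treats unknown links. Han (1987) and Klein and Sherman (2002) do so for clean data, and Wang et al. (2025) give an efficient algorithm for Gaussian covariates when only the responses are corrupted. Das et al. (2026) allow corrupted covariates and efficiently obtain error $O(\sqrt\rho)$, for a known link and Gaussian covariates.

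The second line models uninformative responses as a mixture component (Harris and Zhao, 2007; Tutz et al., 2017; Slawski et al., 2023). There the link is specified, the response distribution of the component is prescribed, and its weight has a parametric form. Kitamura and Laage (2018) obtain identification with unrestricted weights for mixtures of regressions with additive errors. In our setting the link, the response distributions of the sources and their covariate-dependent weights are all unknown. We are not aware of an earlier root-$n$ bound or a sharp identification threshold in this setting.

The estimator follows the minimum distance principle of Yatracos (1985) and Donoho and Liu (1988). Counting mixture components by a rank is familiar (Kasahara and Shimotsu, 2014), as is removing unknown mixing weights by a projection (Bonhomme, 2012). The factor two in $2k+2$ arises as in the unique decoding of rank-metric codes (Gabidulin, 1985). The new ingredients are the stability inequalities of Lemmas A.1 and A.3 and the matching construction in Theorem 3.

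Section 2 describes the model and the contamination. Section 3 defines the estimators, and Section 4 gives their error bounds. Section 5 treats optimality and testing, and Section 6 concludes. All proofs are in the Appendix.

## 2 Ordinal response model and its contamination

Let $x\in\mathbb R^p$, $p\ge2$, have distribution $H$. The response is $y=m$ when $\delta_{m-1}<x^\top\beta+\varepsilon\le\delta_m$. Here $\beta\ne0$, the cutpoints satisfy $-\infty=\delta_0<\delta_1<\dots<\delta_M=\infty$, and $\varepsilon$ is independent of $x$ with distribution function $G$ and density $g$. Put $\theta=(\beta,\delta)$ and

$$
f_\delta(u)=\big(G(\delta_m-u)-G(\delta_{m-1}-u)\big)_{m=1}^M ,
$$

so that $f_\delta(x^\top\beta)$ is the vector of category probabilities. We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_M$ for the standard basis of $\mathbb R^M$.

We identify a finite signed measure $\nu$ on $\{1,\dots,M\}\times\mathbb R^p$ with the vector measure $\nu(S)=(\nu(\{m\}\times S))_{m=1}^M$. Its *rank* is the dimension of the span of its values. The clean distribution is $F_{\theta,H}(dx)=f_\delta(x^\top\beta)H(dx)$. We observe $n$ independent draws, with empirical distribution $F_n$, from

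$$
F=(1-\rho)F_{\theta,H}+\rho Q,\qquad 0\le\rho<1, \tag{1}
$$

where $Q$ is an arbitrary distribution of $(y,x)$.

Let $q(x)\in\mathbb R^M$ be the conditional probability vector of $y$ under $Q$. Define $1\ge\sigma_1(Q)\ge\dots\ge\sigma_M(Q)\ge0$ as the square roots of the eigenvalues of $\mathbb E_Q[q(x)q(x)^\top]$. Then $Q$ has rank at most $j$ if and only if $\sigma_{j+1}(Q)=0$.

A *source* is a distribution under which $y$ and $x$ are independent, with arbitrary marginals. A mixture of $j$ sources has rank at most $j$. Examples of a source are:

- a point mass, which is the contamination that defines the influence function;
- a group of respondents with any covariate distribution who answer at random, or who always choose the same category;
- records whose covariates have been overwritten by unrelated values. The outliers simulated by Momozaki and Nakagawa (2022) are of this type within each level of their binary covariate.

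We impose two conditions on the clean distribution, with a constant $K\ge1$. Put $f_0(v)=f_\delta(|\beta|v)$ and $a\wedge b=a_1b_2-a_2b_1$ for $a,b\in\mathbb R^2$. Let $\mathcal O$ be the set of $2\times M$ matrices with orthonormal rows.

**(C1)** For all orthonormal $b,e\in\mathbb R^p$, the pair $(b^\top x,e^\top x)$ has a density under $H$. On $[-1,1]^2$ this density is at least $1/K$ and is $K$-Lipschitz.

**(C2)** On $[-1,1]$, $f_0$ is continuously differentiable and $|f_0'|\le K$. For every $\pi\in\mathcal O$ there is a closed interval $J\subset[-1,1]$ of length $1/K$ such that $|\pi f_0(v)\wedge\pi f_0'(v')|\ge1/K$ for all $v,v'\in J$.

Condition (C1) requires no moments. It holds, with $K$ independent of $p$, for the standard normal and multivariate $t$ distributions. It also holds with a universal $K$ for every log-concave distribution after an affine change of coordinates. Indeed, a planar isotropic log-concave density is bounded above and below by universal constants on the disc of radius $1/9$ (Lovász and Vempala, 2007, Theorem 5.14), and a bounded concave function is Lipschitz on a smaller disc.

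Condition (C2) is a quantitative form of the linear independence of the category probabilities. For $R\ge1$ let

$$
\Theta_R=\{\theta:\ 1/R\le|\beta|\le R,\ \ |\delta_m|\le R,\ \ \delta_{m+1}-\delta_m\ge1/R\ \ (1\le m<M)\}.
$$

**Proposition 1.** *If $G$ is real analytic on $\mathbb R$, then (C2) holds for all $\theta\in\Theta_R$, with $K$ depending only on $G$, $M$ and $R$.*

The proof is given in Appendix A.1. The proposition covers the probit, logit, log-log, complementary log-log and Student links. It also covers the convolution of any distribution with a normal distribution.

## 3 Estimators via minimum distance for the ordinal response model

From now on

$$
k=\lfloor M/2\rfloor-1,
$$

which is the largest integer with $M\ge2k+2$. Let $\mathcal S$ be the class of sets $\{x:a_1^\top x\in I_1,\ a_2^\top x\in I_2\}$, where $a_1,a_2\in\mathbb R^p$ and $I_1,I_2$ are intervals of any type. Define

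$$
\|\nu\|=\sup_{S\in\mathcal S}|\nu(S)|.
$$

### 3.1 Case: unknown link function

Let $\mathcal M$ be the set of vector measures

$$
\mu(dx)=\tilde f(b^\top x)\,\tilde H(dx)+N(dx), \tag{2}
$$

where

- $b\in\mathbb R^p$ is a unit vector;
- $\tilde f$ maps $\mathbb R$ into the probability simplex of $\mathbb R^M$ and has total variation at most $2M$;
- $\tilde H$ is a nonnegative measure of mass at most one;
- $N$ is a signed measure of rank at most $k$.

Each component of $f_\delta$ has variation at most two, so every link function is allowed in (2). Choose any $\hat\mu\in\mathcal M$ with

$$
\|F_n-\hat\mu\|\le\inf_{\mu\in\mathcal M}\|F_n-\mu\|+1/n, \tag{3}
$$

and let $\hat b$ be the vector $b$ in any representation (2) of $\hat\mu$.

The target is the line spanned by $\beta$, that is, the ratios of the coefficients. We measure the error by $\sin\angle(\hat b,\beta)$. The classes $\mathcal S$ and $\mathcal M$ are affine invariant. Hence the analyst need not know the coordinates in which (C1) and (C2) hold and the angle is measured.

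The idea is as follows. Suppose that one measure has two representations (2). The two terms $N$ together occupy at most $2k\le M-2$ dimensions of $\mathbb R^M$, so two linear combinations of the categories are free of both. The ratio of these combinations is then a function of each of the two linear predictors, which forces the predictors to be proportional. Lemma A.1 makes this argument stable in the weak norm $\|\cdot\|$, in which $F_n$ converges at the parametric rate.

### 3.2 Case: known link function

Let $\mathcal M_G\subset\mathcal M$ consist of the measures $f_{\tilde\delta}(x^\top\tilde\beta)\tilde H(dx)+N(dx)$, with $(\tilde\beta,\tilde\delta)\in\Theta_R$ and with $\tilde H$ and $N$ as above. We define $\hat\beta$ by (3), with $\mathcal M_G$ in place of $\mathcal M$.

## 4 Error bounds for the ordinal response model

For $0<\eta<1$ put

$$
s_n=\sqrt{\frac{p+\log(1/\eta)}{n}},\qquad r_n=s_n+\rho\,\sigma_{k+1}(Q).
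$$

Each bound below holds on a single event for all choices allowed in (3).

### 4.1 Case: unknown link function

**Theorem 1.** *Assume (C1) and (C2). For every $\rho<1$ and every $Q$, with probability at least $1-\eta$,*

$$
\sin\angle(\hat b,\beta)\le\frac{C\,r_n}{(1-\rho)^2},
$$

*where $C$ depends only on $M$ and $K$.*

The proof is given in Appendix A.2.

If $Q$ is a mixture of at most $k$ sources, then $r_n=s_n$. The estimator then converges at the clean-data rate, uniformly over the locations and response distributions of the sources.

*Remark (Comparison with redescendence).* For $M\ge4$, a point mass of any weight $\rho<1$ at any location leaves the limit of the estimator unchanged. Its influence function therefore vanishes identically. For a smooth Fisher-consistent M-estimator, such as the density-power and $\gamma$-divergence estimators, the covariance between the influence function and the score is the identity matrix. Some point mass then necessarily produces a bias of order $\rho$.

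*Remark (Variants).* The same proof gives the following.

1. If a further fraction $\tau$ of the sample is replaced adversarially, the bound holds with $r_n+\tau$.
2. If $s$ further sources have known response distributions, their span can be added to the permitted range of $N$. Then $j$ unknown sources are removed whenever $M\ge2j+s+2$. In particular, three categories suffice against uniformly random answers.
3. The link enters only through the variation bound and (C2). Hence the responses may also pass through an unknown invertible misclassification matrix.
4. A continuous response from a linear model with an analytic error distribution can be grouped into as many categories as desired. Any given finite number of sources is then removable.

### 4.2 Case: known link function

Define a finite set of multipliers by

$$
\mathcal C_G=\begin{cases}\{1\}&\text{for the log-log and complementary log-log links},\\ \{1,-1\}&\text{for the probit link},\\ \{\pm i/j:\ 1\le i,j\le M-1\}&\text{for the logit link}.\end{cases}
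$$

**Theorem 2.** *Let $G$ be one of these four links, let $\theta\in\Theta_R$, and assume (C1).*

*(i) Let $\rho\le\bar\rho<1$. For every $Q$, with probability at least $1-\eta$,*

$$
\min_{c\in\mathcal C_G}|\hat\beta-c\beta|\le C r_n ,
$$

*where $C$ depends only on $M$, $K$, $R$ and $\bar\rho$.*

*(ii) There are $\rho_0>0$ and $C$, depending only on $M$, $K$ and $R$, with the following property. If $\rho\le\rho_0$ and the minimization is restricted to $\|N\|\le\rho_0$, then $|\hat\beta-\beta|\le Cr_n$ with probability at least $1-\eta$.*

The proof is given in Appendix A.3. It cannot proceed by showing that $\hat\theta$ is close to $\theta$, because the cutpoints are not identified (Theorem 3(ii)).

## 5 Optimality of the proposed estimators and their test procedure

### 5.1 Lower bounds

The next theorem shows that one additional source brings back the full bias.

**Theorem 3.** *Let $g$ be positive and continuous, and let $H$ have compact support. For all sufficiently small $t>0$, the identity*

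$$
(1-\rho)F_{\theta,H}+\rho Q=(1-\tilde\rho)F_{\tilde\theta,\tilde H}+\tilde\rho\tilde Q,\qquad \rho,\tilde\rho=O(t),
$$

*can be realized in each of the following ways.*

*(i) $|\tilde\beta|=|\beta|$ and $\angle(\beta,\tilde\beta)=t$, and each of $Q$ and $\tilde Q$ is a mixture of at most $k+1$ sources.*

*(ii) $\tilde\beta=\beta$ and $\tilde\delta_1=\delta_1+t$, and each of $Q$ and $\tilde Q$ is a single source.*

*If $H$ has a Lipschitz density and $(\theta,H)$ satisfies (C1) and (C2) with constant $K$, then $(\tilde\theta,\tilde H)$ satisfies them with constant $2K$.*

The proof is given in Appendix A.4.

By Theorems 1 and 3, $j$ unknown sources can always be removed if and only if $M\ge2j+2$. Below this threshold they cause a bias of the same order as arbitrary contamination, even when the link is known. In particular, $\sigma_{k+1}$ cannot be replaced by $\sigma_{k+2}$ in Theorem 1.

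**Theorem 4.** *Let $M\ge4$. There are $K$ and $c>0$, depending only on $M$, such that for all $n\ge1$, $p\ge2$, $\rho\in[0,1)$ and $\sigma\in[0,1]$, every estimator $\tilde b$ satisfies*

$$
\sup\mathbb E\sin\angle(\tilde b,\beta)\ge c\min\big\{1,\sqrt{p/n}+\rho\sigma\big\}.
$$

*The supremum is over the distributions (1) with probit link that satisfy (C1), (C2) and $\sigma_{k+1}(Q)\le\sigma$.*

The proof is given in Appendix A.5. Thus Theorem 1 is minimax when $\rho$ is bounded away from one, and knowing the link does not improve the rate.

### 5.2 Test procedure

Let $C_0=C_0(M)$ be the constant in (A.4) below. Let $\mathcal B$ be the set of all $b$ that occur in some $\mu\in\mathcal M$ with $\|F_n-\mu\|\le C_0s_n$.

**Corollary 1.** *Assume (C1) and (C2), and let $Q$ have rank at most $k$. With probability at least $1-\eta$, the set $\mathcal B$ contains $\beta/|\beta|$, and every $b\in\mathcal B$ satisfies $\sin\angle(b,\beta)\le Cs_n/(1-\rho)^2$.*

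The proof is given in Appendix A.2. To test $H_0:\beta_j=0$, reject when no $b\in\mathcal B$ has $b_j=0$. This test has level $\eta$ in finite samples, without knowledge of $G$ or $\rho$. Its power is at least $1-\eta$ when $|\beta_j|/|\beta|>Cs_n/(1-\rho)^2$.

## 6 Conclusion and remarks

The categories of an ordinal response carry redundant information about one linear predictor, and this redundancy can be used to correct errors. Each pair of categories beyond the first removes one unknown source of outliers, whatever its location and size, and without knowledge of the link. The remaining bias is determined by the middle singular value of the contamination. A binary response has no such protection, which is a reason not to dichotomize an ordinal scale.

The results concern what is statistically possible. We give neither a polynomial-time algorithm for (3) nor a limit distribution, and we report no numerical experiments. The constants and the power of $1-\rho$ have not been optimized. Condition (C1) requires continuous covariates, so with dummy variables the theorems apply within each of their levels.

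## Appendix

Throughout, $c$ and $C$ denote positive constants with the dependence stated in the result being proved, except that in Appendix A.3 the letter $c$ denotes a multiplier. We write $V(\psi;I)$ for the total variation of $\psi$ on $I$.

### A.1 Proof of Proposition 1

Suppose that $a^\top f_\delta=0$ on an open interval. By analyticity,

$$
a_M+\sum_{m<M}(a_m-a_{m+1})G(\delta_m-u)=0\quad\text{for all }u\in\mathbb R .
$$

Differentiate and take Fourier transforms. The transform of $g$ is nonzero near the origin, so $\sum_{m<M}(a_m-a_{m+1})e^{i\xi\delta_m}=0$ for all small $\xi$. Hence all the differences vanish, and then $a=0$.

Let $\pi\in\mathcal O$ and $A=\pi f_\delta$. If $A\wedge A'$ vanished on an open interval, then $A$ would have a constant direction on a subinterval where $A\ne0$. This contradicts the previous paragraph. Therefore

$$
A\wedge A'\text{ does not vanish identically on any open interval.} \tag{A.1}
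$$

For each $(\pi,|\beta|,\delta)$ there is thus $v\in(-1,1)$ with $\pi f_0(v)\wedge\pi f_0'(v)\ne0$. By continuity, the inequality in (C2) holds with some constant on a neighbourhood of $(\pi,|\beta|,\delta)$. These triples range over a compact set, so a finite cover gives a common $K$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

**Lemma A.1.** *Assume (C1) and (C2). Let $\mu_0=wF_{\theta,H}+N_0$, where $0<w\le1$ and $N_0$ has rank at most $k$. Then every $\mu$ of the form (2) satisfies*

$$
\sin\angle(b,\beta)\le Cw^{-2}\|\mu-\mu_0\|,
$$

*where $C$ depends only on $M$ and $K$.*

*Proof.* Put $d=\|\mu-\mu_0\|$ and $b_0=\beta/|\beta|$. Replacing $(b,\tilde f(\cdot))$ by $(-b,\tilde f(-\,\cdot))$ if necessary, write

$$
b_0=b\cos t+e\sin t,\qquad t\in[0,\pi/2],
$$

where $e$ is a unit vector orthogonal to $b$. Let $u=b^\top x$, $z=e^\top x$ and $v=b_0^\top x=u\cos t+z\sin t$. Let $h(u,z)$ be the density in (C1).

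Since $2k\le M-2$, some $\pi\in\mathcal O$ annihilates the values of both $N_0$ and $N$. With $A=\pi f_0$ and $B=\pi\tilde f$, the $\mathbb R^2$-valued measure

$$
\nu=\pi(\mu_0-\mu)=wA(v)H(dx)-B(u)\tilde H(dx)
$$

satisfies $|\nu(S)|\le d$ for all $S\in\mathcal S$.

For intervals $I,Z$ and $\psi:I\to\mathbb R^2$ of bounded variation, we have

$$
\Big|\int_{\{u\in I,\,z\in Z\}}\psi(u)\wedge\nu(dx)\Big|\le2d\,\big\{\sup_I|\psi|+V(\psi;I)\big\}. \tag{A.2}
$$

To see this, apply the Jordan decomposition to each component of $\psi$. Then write each monotone part as a constant plus the integral of the indicators of its upper level sets, which are intervals.

Take $J$ from (C2). The wedge product in (C2) has a constant sign on $J\times J$. After changing the sign of a row of $\pi$ if necessary,

$$
A(v)\wedge A'(v')\ge1/K\qquad(v,v'\in J).
$$

Let $v_*$ be the midpoint of $J$ and put $\ell=1/(4K)$. Let $I$ and $Z$ be the intervals of length $2\ell$ centred at $v_*\cos t$ and $v_*\sin t$. Then $I\times Z\subset[-1,1]^2$, and $v\in J$ whenever $(u,z)\in I\times Z$.

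*Step 1: an interval on which $B$ is well behaved.* Partition $I$ into $L=\lceil144M^2K^5/w\rceil$ intervals of equal length. Since $V(B;\mathbb R)+\tilde H(\mathbb R^p)\le3M$, one of them, say $I_1$, satisfies

$$
V(B;I_1)+\tilde H(u\in I_1)\le3M/L .
$$

Let $S_1=\{u\in I_1,\ z\in Z\}$ and $a=wH(S_1)$. By (C1),

$$
a\ge\frac{w}{4K^3L}\ge cw^2 .
$$

If $d>a/(2K^2)$, the lemma follows from $\sin t\le1$. So assume $d\le a/(2K^2)$, and put

$$
T=\int_{S_1}B(u)\,d\tilde H=w\int_{S_1}A(v)\,dH-\nu(S_1).
$$

Since $|A|\le1$ and $|A'|\le K$ on $J$,

$$
|T|\le2a,\qquad T\wedge A'(v')\ge\frac aK-Kd\ge\frac a{2K}\quad(v'\in J).
$$

In particular $\tilde H(S_1)>0$. Put $B_1=\tilde H(S_1)B/a$. The $\tilde H$-average of $B_1(u)$ over $S_1$ is $T/a$, and

$$
V(B_1;I_1)\le\frac{(3M/L)^2}{a}\le\frac{36M^2K^3}{wL}\le\frac1{4K^2}.
$$

Every value of $B_1$ on $I_1$ is therefore within $1/(4K^2)$ of $T/a$. Consequently

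$$
|B_1(u)|\le3,\qquad B_1(u)\wedge A'(v')\ge\frac1{4K}\qquad(u\in I_1,\ v'\in J). \tag{A.3}
$$

*Step 2: comparison of two strips.* Let $Z_+$ and $Z_-$ be the upper and lower quarters of $Z$, and put $h_\pm(u)=\int_{Z_\pm}h(u,z)\,dz$. By (C1), $h_\pm$ is Lipschitz and bounded below on $I_1$. Hence $\psi_\pm=B_1/h_\pm$ has supremum and variation at most $C$ on $I_1$.

Apply (A.2) to $\psi_\pm$ on $I_1\times Z_\pm$. The term involving $\tilde H$ vanishes because $B_1(u)\wedge B(u)=0$. Therefore

$$
w\,\Big|\int_{I_1}B_1(u)\wedge\mathbb E_H[A(v)\mid u,\ z\in Z_\pm]\,du\Big|\le Cd .
$$

Fix $u\in I_1$ and $z_\pm\in Z_\pm$. The corresponding values $v_\pm\in J$ satisfy $v_+-v_-\ge\ell\sin t$. By (A.3),

$$
B_1(u)\wedge\{A(v_+)-A(v_-)\}=\int_{v_-}^{v_+}B_1(u)\wedge A'(v')\,dv'\ge\frac{\ell\sin t}{4K}.
$$

Subtracting the two integrals gives $w|I_1|\,\ell\sin t/(4K)\le2Cd$. Since $|I_1|=2\ell/L\ge cw$, the lemma follows. ∎

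*Proof of Theorem 1.* Each set in $\mathcal S$ is an intersection of at most four half-spaces, so $\mathcal S$ has VC dimension $O(p)$ (Blumer et al., 1989). Over a class of VC dimension $D$, the expected uniform deviation of the empirical distribution is $O(\sqrt{D/n})$ (Vershynin, 2018, Theorem 8.3.23). Apply this to the sets $\{m\}\times S$ for each $m$, and use the bounded differences inequality. With probability at least $1-\eta$,

$$
\|F_n-F\|\le C_0s_n , \tag{A.4}
$$

where $C_0$ depends only on $M$.

Let $\Pi$ be the orthogonal projection onto $k$ leading eigenvectors of $\mathbb E_Q[qq^\top]$. For every unit vector $a$ in the kernel of $\Pi$ and every $S$,

$$
|a^\top Q(S)|\le\mathbb E_Q|a^\top q(x)|\le\sigma_{k+1}(Q).
$$

Hence $\mu_0=(1-\rho)F_{\theta,H}+\rho\,\Pi Q$ belongs to $\mathcal M$ and satisfies $\|F-\mu_0\|\le\rho\sigma_{k+1}(Q)$. By (3) and (A.4),

$$
\|\hat\mu-\mu_0\|\le2\|F_n-\mu_0\|+1/n\le Cr_n . \tag{A.5}
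$$

Now apply Lemma A.1 with $w=1-\rho$. ∎

*Proof of Corollary 1.* Here $\mu_0=F$. On the event (A.4), $F$ is one of the measures that define $\mathcal B$, and every such measure is within $2C_0s_n$ of $F$. Apply Lemma A.1. ∎

### A.3 Proof of Theorem 2

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The first lemma is a variant of Liouville's classical theorem that $\Phi$ is not elementary. We give a direct proof.

**Lemma A.2.** *Let $t_1,\dots,t_r$ be distinct real numbers. Put $\Phi_0=1$, $\Phi_i(u)=\Phi(t_i-u)$ and $\phi_i(u)=\phi(t_i-u)$. The functions*

$$
\Phi_i\Phi_j\ \ (0\le i\le j),\qquad \Phi_i\phi_j,\ \ u\,\Phi_i\phi_j\ \ (i\ge0,\ j\ge1)
$$

*are linearly independent on every open interval.*

*Proof.* By analyticity we may work on $\mathbb R$. Let $\mathcal E$ be the ring of finite sums $\sum_tP_t(u)e^{tu}$ with real $t$ and polynomials $P_t$. Let $\mathcal N=e^{-u^2/2}\mathcal E$.

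(a) *If $\sum_{i\ge0}a_i\Phi_i\in\mathcal N$ with constants $a_i$, then all $a_i=0$.* Write the sum as $e^{-u^2/2}\sum_tP_te^{tu}$ and differentiate. Each polynomial $P_t'+(t-u)P_t$ must be constant, which forces $P_t=0$. Then $a_i=0$ for $i\ge1$, and so $a_0=0$.

(b) *If $\sum_{i\ge0}E_i\Phi_i\in\mathcal N$ with $E_i\in\mathcal E$, then all $E_i=0$.* Applying $\partial_u-t$ gives a relation of the same form, with coefficients $(\partial_u-t)E_i$. If the vector $(E_i)$ is nonzero, a suitable product of such operators turns it into $(a_ie^{tu})$ with a nonzero constant vector $(a_i)$. Dividing by $e^{tu}$ contradicts (a).

Now suppose that $\sum_{i,j\ge0}a_{ij}\Phi_i\Phi_j+\sum_{i\ge0}n_i\Phi_i=0$, where $(a_{ij})$ is symmetric and each $n_i$ is a combination of the $\phi_j$ and $u\phi_j$. Put $U_i=2\sum_ja_{ij}\Phi_j+n_i$. Differentiation gives

$$
\sum_i\big(e^{u^2/2}U_i'\big)\Phi_i=-e^{u^2/2}\sum_in_i\Phi_i'\in\mathcal N .
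$$

By (b), each $U_i$ is constant. By (a), $a_{ij}=0$ for $j\ge1$ and $n_i=0$. Symmetry and the original relation give $a_{i0}=0$ as well. Finally, the functions $\phi_j$ and $u\phi_j$ are linearly independent, so the coefficients of each $n_i$ vanish. ∎

Let $I_0=[-1/R,1/R]$. For a continuous function $D$ on $I_0$, define the norm $\|D\|_*=\sup_I|\int_ID|$, where $I$ ranges over the subintervals of $I_0$.

**Lemma A.3.** *Let $G$ be one of the four links. There is $C=C(M,R)$ such that*

$$
\operatorname{dist}(c,\mathcal C_G)\le C\,\big\|\pi f_\delta(u)\wedge\pi f_{\tilde\delta}(cu)\big\|_*
$$

*for all $\pi\in\mathcal O$, all cutpoints $\delta,\tilde\delta$ allowed in $\Theta_R$, and all $R^{-2}\le|c|\le R^2$.*

*Proof.* Reversing the order of the categories and the sign of $u$ turns the complementary log-log link into the log-log link $G(t)=\exp(-e^{-t})$. It thus suffices to treat three links. Write $A=\pi f_\delta$ and $\tilde A=\pi f_{\tilde\delta}$.

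*Step 1: if $A(u)\wedge\tilde A(cu)=0$ for all $u$, then $c\in\mathcal C_G$.* We have $A(u)=\sum_{m=1}^M\alpha_mG(\delta_m-u)$, where the vectors $\alpha_m$ span $\mathbb R^2$. In each case below, $A(u)\ne0$ for large $|u|$, and the line through $A(u)$ converges as $u\to+\infty$ and as $u\to-\infty$.

Let $\vartheta(u)$ be the absolute tangent of the angle between $A(u)$ and the limiting line. The hypothesis implies that $A(u)$ and $\tilde A(cu)$ have the same $\vartheta$ for large $u$. Let $m$ be the largest index with $\alpha_m\ne0$, and let $l<m$ be the largest index with $\alpha_l\wedge\alpha_m\ne0$.

- *Logit.* Up to a positive factor, $A$ is a polynomial in $e^u$ of degree at most $M-1$ whose coefficients span $\mathbb R^2$. At either end, $\vartheta(u)\asymp e^{-i|u|}$ for some $1\le i\le M-1$. For $\tilde A(cu)$ the order is $e^{-j|cu|}$ with $1\le j\le M-1$. Hence $|c|=i/j$.

- *Log-log.* As $u\to+\infty$, $\vartheta(u)\asymp G(\delta_l-u)/G(\delta_m-u)$, so $-\log\vartheta(u)\asymp e^u$. Also, $A$ is a power series in $e^u$ whose coefficients span $\mathbb R^2$, so $-\log\vartheta(u)\asymp|u|$ as $u\to-\infty$. For $\tilde A(cu)$ as $u\to+\infty$, the order is thus $e^{cu}$ if $c>0$ and $u$ if $c<0$. Hence $c=1$.

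- *Probit.* As $u\to+\infty$, $\vartheta(u)$ is a positive constant times $\Phi(\delta_l-u)/\Phi(\delta_m-u)$, up to an exponentially small relative error. The expansion of the Mills ratio gives
$$
\log\vartheta(u)=\begin{cases}-u^2/2+O(u)&(m=M),\\ -\Delta u+\text{const}-\Delta/u+O(u^{-2})&(m<M),\end{cases}
$$
where $\Delta=\delta_m-\delta_l>0$. By the symmetry of $\Phi$, the same two forms in $|u|$ occur as $u\to-\infty$. Comparison with $\tilde A(cu)$ gives $c^2=1$ in the first case. In the second it gives $\Delta=\tilde\Delta|c|=\tilde\Delta/|c|$ for some $\tilde\Delta>0$. Hence $c=\pm1$.

*Step 2: the linear bound.* If the lemma fails, there are parameters $(\pi_n,\delta_n,\tilde\delta_n,c_n)$ for which $D_n(u)=A_n(u)\wedge\tilde A_n(c_nu)$ satisfies

$$
\|D_n\|_*/\operatorname{dist}(c_n,\mathcal C_G)\to0 .
$$

Pass to a subsequence that converges to $(\pi,\delta,\tilde\delta,c)$. Then $A(u)\wedge\tilde A(cu)=0$ on $I_0$, and hence on $\mathbb R$ by analyticity. By Step 1, $c\in\mathcal C_G$, so $\operatorname{dist}(c_n,\mathcal C_G)=|c_n-c|$ for large $n$.

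Uniformly on $I_0$, $\tilde A_n(c_nu)=\tilde A_n(cu)+(c_n-c)\{u\tilde A'(cu)+o(1)\}$. Therefore, in the norm $\|\cdot\|_*$,

$$
Y_n(u):=\frac{A_n(u)\wedge\tilde A_n(cu)}{c-c_n}\longrightarrow uW(u),\qquad W(u)=A(u)\wedge\tilde A'(cu). \tag{A.6}
$$

The function $W$ is not identically zero. Otherwise $\tilde A(cu)$ and $\tilde A'(cu)$ would both be parallel to $A(u)\ne0$ on an interval, contrary to (A.1).

We use the following elementary fact. Suppose that finitely many sequences of continuous functions converge uniformly to linearly independent limits. Then any $\|\cdot\|_*$-limit of their linear combinations lies in the span of those limits, because the coefficients stay bounded.

- *Logit.* Let $c=\pm i/j$ and $s=e^{u/j}$. Then $Y_n$ is a polynomial in $s$ of bounded degree, divided by a polynomial whose coefficients converge and whose limit is positive for $s>0$. By (A.6), $uW$ is rational in $s$. So is $W$. Then $\log s$ would be rational on an interval, which is false.

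- *Log-log.* Here $c=1$. With $s=e^u$, $Y_n$ is a combination of the functions $\exp\{-(e^{-\delta_{n,l}}+e^{-\tilde\delta_{n,m}})s\}$, $1\le l,m\le M$. It therefore solves a monic linear differential equation in $s$ of order $M^2$, whose constant coefficients converge. The fundamental solutions normalized at $s=1$ converge to those of the limiting equation, which are entire. By (A.6), $W\log s$ extends to an entire function of $s$. So does $W$. Then $\log s$ would be meromorphic at $0$, which is false.

- *Probit.* Here $c=\pm1$, and the components of $\tilde A_n(cu)$ are combinations of $1$ and the functions $\Phi(c\tilde\delta_{n,m}-u)$, $m<M$. Put $\Phi_{n,l}=\Phi(\delta_{n,l}-u)$ for $1\le l\le M$, so that $\Phi_{n,M}=1$.

  If $c\tilde\delta_m$ differs from every $\delta_l$, put $\chi_{n,m}=\Phi(c\tilde\delta_{n,m}-u)$. If $c\tilde\delta_m=\delta_l$, let $\chi_{n,m}$ be the divided difference of $t\mapsto\Phi(t-u)$ at $c\tilde\delta_{n,m}$ and $\delta_{n,l}$, understood as the derivative when these coincide. In that case $\chi_{n,m}\to\phi(\delta_l-u)$.

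  Now $Y_n$ lies in the span of the products $\Phi_{n,l}\Phi_{n,l'}$ $(l\le l')$ and $\Phi_{n,l}\chi_{n,m}$. Their limits are distinct functions of the first two types in Lemma A.2. By (A.6), $uW$ lies in their span. But $uW$ is a nonzero combination of functions of the third type, which contradicts Lemma A.2. ∎

*Proof of Theorem 2(i).* The measure $\mu_0$ of Appendix A.2 lies in $\mathcal M_G$. Thus (A.5) gives $d:=\|\hat\mu-\mu_0\|\le Cr_n$. Use the notation of the proof of Lemma A.1 with $\mu=\hat\mu$, and write $\hat\beta=c|\beta|b$. Then $R^{-2}\le|c|\le R^2$, and

$$
A(v)=\pi f_\delta(|\beta|v),\qquad B(u)=\pi f_{\hat\delta}(c|\beta|u).
$$

Proposition 1 and Lemma A.1 give $\sin t\le Cd$.

Apply (A.2) with $\psi(u)=B(u)/\int_{-1}^1h(u,z)\,dz$, an arbitrary interval $I\subset[-1,1]$, and $Z=[-1,1]$. The term involving $\tilde H$ again vanishes, so

$$
\Big|\int_IB(u)\wedge\mathbb E_H[A(v)\mid u,\ |z|\le1]\,du\Big|\le Cd .
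$$

On $[-1,1]^2$ we have $|v-u|\le2\sin t$, and $A$ is Lipschitz. Hence

$$
\Big|\int_IA(u)\wedge B(u)\,du\Big|\le Cd . \tag{A.7}
$$

After rescaling $u$ by $|\beta|$, Lemma A.3 gives $|c-c_0|\le Cd$, where $c_0$ is a point of $\mathcal C_G$ nearest to $c$. Therefore

$$
|\hat\beta-c_0\beta|\le R|b-b_0|+R|c-c_0|\le Cd .\qquad∎
$$

*Proof of Theorem 2(ii).* Take $\rho_0\le1/2$. Since $\|\rho\Pi Q\|\le\rho_0$, the measure $\mu_0$ satisfies the added constraint, and the proof of (i) applies. It remains to show that $c_0=1$.

After removing the two low-rank terms, $\mu_0-\hat\mu$ has norm at most $d+2\rho_0$. Repeat the derivation of (A.7) for this difference, using the linear map $a\mapsto(a_1,\sum_ma_m)$ in place of $\pi$. This gives

$$
\|G(\delta_1-u)-G(\hat\delta_1-cu)\|_*\le C_1(d+\rho_0),
$$

where $C_1$ does not depend on $\rho_0$.

The left side is continuous in $(\delta_1,\hat\delta_1,c)$. Since $G$ is strictly increasing, it can vanish only if $c=1$. By compactness there is $\kappa>0$ such that a value below $\kappa$ forces $c_0=1$. Choose $\rho_0<\kappa/(2C_1)$. If $d\le\rho_0$, then $c_0=1$. If $d>\rho_0$, then $|\hat\beta-\beta|\le2R\le(2R/\rho_0)d$. ∎

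### A.4 Proof of Theorem 3

(i) Obtain $\tilde\beta$ by rotating $\beta$ through the angle $t$ in a fixed plane. Let $\Lambda$ be a large constant. For $M\ge3$ put

$$
\tilde\delta_1=\delta_1,\qquad\tilde\delta_m=\delta_m-(-1)^m\Lambda t\quad(2\le m\le M-1).
$$

For $M=2$ put $\tilde\delta_1=\delta_1+\Lambda t$. This narrows every even category and widens every odd category $m\ge3$.

Let $f_m(x)$ and $\tilde f_m(x)$ be the category probabilities under $\theta$ and $\tilde\theta$. Uniformly on the support of $H$,

$$
\log(\tilde f_m/f_m)=t\{(-1)^{m+1}\Lambda a_m(x)+a_m^*(x)\}+o(t).
$$

Here $a_m$ and $a_m^*$ are bounded and do not depend on $\Lambda$. The function $a_m$ is the sum of $g(\delta_l-x^\top\beta)/f_m(x)$ over the moved endpoints $\delta_l$ of category $m$. It is therefore bounded away from zero, except that $a_1=0$ when $M\ge3$.

Put $\omega=f_1/\tilde f_1$ and $D_m=\omega\tilde f_m-f_m$, so that $D_1=0$ and $D_m=O(t)$. For large $\Lambda$ and small $t$, the expansion shows that $D_m\le0$ for even $m$ and $D_m\ge0$ for odd $m$. Hence

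$$
\Big(f+\sum_{m\ge3\text{ odd}}D_me_m\Big)H=\Big(\omega\tilde f+\sum_{m\text{ even}}|D_m|e_m\Big)H .
$$

Each term $|D_m|e_mH$ is a multiple of a source and has mass $O(t)$. Each sum has at most $\lfloor M/2\rfloor=k+1$ terms. Dividing by the common total mass gives the claim, with $\tilde H$ proportional to $\omega H$.

(ii) Increase $\delta_1$ by $t$ and change nothing else. Then $\tilde f=f+D(e_1-e_2)$, where

$$
D(x)=G(\delta_1+t-x^\top\beta)-G(\delta_1-x^\top\beta)\ge0 .
$$

Thus $(f+De_1)H=(\tilde f+De_2)H$, and we normalize as before.

For the last assertion, let $t\to0$. Then $\omega\to1$ and $f_{\tilde\delta}\to f_\delta$ in $C^1$ on compact sets. Hence the density of $\tilde H$ converges to that of $H$ in the Lipschitz norm. Since the support is compact, the same holds uniformly for all planar marginals. Conditions (C1) and (C2) with constant $2K$ follow. ∎

### A.5 Proof of Theorem 4

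Fix the cutpoints and let $|\beta|=1$. Let $H$ be uniform on a cube $[-a,a]^p$. By the discussion of log-concave distributions in Section 2, (C1) holds for suitable universal $a$ and $K$. Proposition 1 gives (C2).

First fix a single source $Q$. Since $y$ is a function of a normal latent variable, the Kullback–Leibler divergence between the clean distributions at $\beta$ and $\tilde\beta$ is at most

$$
\tfrac12\mathbb E\{x^\top(\beta-\tilde\beta)\}^2\le C|\beta-\tilde\beta|^2 .
$$

Mixing both with $Q$ does not increase it. A spherical cap of radius $r\le1/2$ contains at least $\max\{2,e^{cp}\}$ unit vectors at mutual distance at least $cr$. Take $r$ to be a small multiple of $\min\{1,\sqrt{p/n}\}$. Fano's inequality, or the two-point bound when $p$ is bounded (Tsybakov, 2009, Chapter 2), gives the lower bound $c\min\{1,\sqrt{p/n}\}$.

Next let $\rho\sigma>0$. Let $\beta$ and $\tilde\beta$ lie in the plane of the first two coordinates and make the angle $t$. On the cube, $|f_\delta(x^\top\beta)-f_\delta(x^\top\tilde\beta)|\le Ct$. Let $Q$ and $\tilde Q$ have covariate distribution $H$ and conditional probability vectors

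$$
q=(1/M,\dots,1/M)^\top,\qquad\tilde q(x)=q+\frac{1-\rho}{\rho}\{f_\delta(x^\top\beta)-f_\delta(x^\top\tilde\beta)\}.
$$

For $t=c\rho\sigma$ with $c$ small, $|\tilde q-q|\le\sigma/M$. So $\tilde q$ is a probability vector and $\sigma_2(\tilde Q)\le\sigma$, while $\sigma_2(Q)=0$. Since $k+1\ge2$, both contaminating distributions are admissible. The two mixtures (1) coincide, so every estimator has expected error at least $(\sin t)/2$ under one of them. Combining the two lower bounds proves the theorem. ∎
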